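# A short linear-algebraic proof of the meet and join rules for coloured Gaussian graphical models for paired data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roverato and Nguyen (2022) proved that RCON models for paired data form a sublattice of the model inclusion lattice of RCON models, and gave explicit rules for the join and the meet. We give a shorter, self-contained proof. The linear space of a paired data model splits into components of dimension at most two, and on each component the join is the sum of subspaces and the meet is their intersection. All the rules follow, including those for twin-pairing colour classes, whose derivation was omitted in the original paper. For $q$ pairs of variables, the argument also identifies the lattice as a product of $2q$ two-element chains and $q(q-1)$ diamonds. It is therefore modular, and it is non-distributive exactly when $q\ge 2$.

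**Keywords:** Coloured graph, linear concentration model, modular lattice, paired data, RCON model.

## 1. Introduction

A Gaussian graphical model uses an undirected graph to prescribe zeros in the concentration matrix of a normal random vector (Lauritzen, 1996). The RCON models of Højsgaard and Lauritzen (2008) also prescribe equalities between entries of that matrix, and record them by colouring the graph. Such equalities arise naturally with paired data, where each variable has a twin. In the brain networks of Ranciati et al. (2021), for instance, twins are corresponding regions of the two hemispheres. A smaller problem will serve as our illustration.

**Example 1 (Frets' Heads)** *These data record two head measurements on each of two brothers (Whittaker, 1990). We label the measurements on the elder brother $1,2$ and those on the younger $1',2'$. One may ask whether the concentration between $1$ and $2$ equals that between $1'$ and $2'$, and whether either of them vanishes.*

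Model search relies on the order structure of the candidate models. Gehrmann (2011) showed that RCON models form a lattice under inclusion. Roverato and Nguyen (2022, Theorems 4 and 5) proved that the models for paired data form a sublattice, and expressed its operations through unions and intersections of sets. Their proof first recasts model inclusion as three set inclusions and establishes a criterion for a graph to be of paired type. It then compares a candidate graph with the join in both directions, and does the same for the meet. Later work introduced a different, distributive, order on these models (Roverato and Nguyen, 2024) and studied the sublattice of models with common uncoloured structure (Nguyen and Roverato, 2023). Model selection in this family is also the subject of the thesis of Nguyen (2022). Our comparison is with the published proof, which is the only one we know; we have not examined the full thesis.

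In this paper we replace that proof by one fact of plane geometry: two distinct lines through the origin span the plane and meet only at the origin. This gives the sublattice property at once, and the rules are then read off from a table. No result of Roverato and Nguyen (2022) is used.

The tools are not new. The description of an RCON model by a linear space is due to Højsgaard and Lauritzen (2008), and its relation with the order on coloured graphs is in Gehrmann (2011, Section 3). Treating the twin map as an involution on both vertices and edges follows Roverato and Nguyen (2024). Three lines in a plane are the textbook realization of the diamond lattice. Our contribution is to split the linear space along the orbits of the twin map and to deduce the theorem from that splitting.

## 2. Background

### 2.1 Coloured graphical models

Let $V$ be a finite set and let $F_V$ be the set of unordered pairs $(i,j)$ of distinct elements of $V$. A *coloured graph* $\mathcal G=(\mathcal V_{\mathcal G},\mathcal E_{\mathcal G})$ consists of a partition $\mathcal V_{\mathcal G}$ of $V$ and a partition $\mathcal E_{\mathcal G}$ of an edge set $E_{\mathcal G}\subseteq F_V$. The blocks of these partitions are the *colour classes*, and a class with one element is *atomic*. We write $\mathcal M$ for the set of coloured graphs on $V$.

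Put $X=V\cup F_V$. A symmetric matrix indexed by $V$ is a vector in $\mathbb R^X$, with its diagonal entries indexed by $V$ and its other entries by $F_V$. Writing $\mathbf 1_C$ for the indicator vector of $C\subseteq X$, we set

$$
S(\mathcal G)=\operatorname{span}\{\mathbf 1_C \mid C \text{ is a colour class of }\mathcal G\}\subseteq\mathbb R^X .
$$

The *RCON model* of $\mathcal G$ consists of the normal distributions whose concentration matrix lies in $S(\mathcal G)$. As usual, we identify a model with its graph.

### 2.2 Model inclusion and lattices

The *model inclusion order* is given by $\mathcal G\preceq\mathcal H$ if and only if

- (S1) $E_{\mathcal G}\subseteq E_{\mathcal H}$;
- (S2) each class of $\mathcal V_{\mathcal G}$ is a union of classes of $\mathcal V_{\mathcal H}$;
- (S3) each class of $\mathcal E_{\mathcal G}$ is a union of classes of $\mathcal E_{\mathcal H}$.

The *join* $\mathcal G\vee\mathcal H$ and the *meet* $\mathcal G\wedge\mathcal H$ are the least upper bound and the greatest lower bound in $\langle\mathcal M,\preceq\rangle$. Gehrmann (2011, Section 3.4) showed that they always exist, and gave the formulas in terms of partitions that appear as equation (1) of Roverato and Nguyen (2022). We need neither the existence result nor those formulas, because for paired data we construct both bounds directly.

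We write $\mathbf 2$ for the two-element chain. The *diamond* $\mathbf M_3$ is the lattice with a zero, a unit and three incomparable elements between them. For other lattice terminology see Davey and Priestley (2002).

## 3. RCON models for paired data

From now on $V=\{1,\dots,q\}\cup\{1',\dots,q'\}$ with $q\ge1$. The *twin map* $x\mapsto x'$ is the involution of $X$ that exchanges $i$ with $i'$ and sends the edge $(i,j)$ to $(i',j')$. Its *orbits* $\{x,x'\}$ partition $X$. There are $q$ one-element orbits $\{(i,i')\}$, $q$ pairs of twin vertices, and $q(q-1)$ pairs of twin edges. A colour class is *twin-pairing* if it is a two-element orbit.

**Definition 1 (Roverato and Nguyen, 2022)** *A* coloured graph for paired data (PD-CG) *is a coloured graph with only atomic and twin-pairing classes. Equivalently, each of its classes lies inside an orbit. The set of PD-CGs is denoted by $\mathcal P$.*

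**Example 2 (Frets' Heads continued)** *Here $q=2$. The six orbits are $\{(1,1')\}$, $\{(2,2')\}$, $\{1,1'\}$, $\{2,2'\}$, $\{(1,2),(1',2')\}$ and $\{(1,2'),(1',2)\}$.*

We keep the notation of Roverato and Nguyen (2022). The superscripts $(a)$ and $(t)$ select the atomic and the twin-pairing members of a family of classes. For $A\subseteq F_V$, let $\mathcal E(A)$ be the partition of $A$ into its nonempty intersections with the orbits, so that twin edges are paired whenever possible. Let $\mathcal E_{\mathcal G}(A)$ be the family of edge classes of $\mathcal G$ contained in $A$. Finally, for $\mathcal G,\mathcal H\in\mathcal P$, put

$$
\tilde{\mathcal E}_{\mathcal G}=\mathcal E_{\mathcal G}\cup\mathcal E(E_{\mathcal H}\setminus E_{\mathcal G}),
\qquad
\tilde{\mathcal E}_{\mathcal H}=\mathcal E_{\mathcal H}\cup\mathcal E(E_{\mathcal G}\setminus E_{\mathcal H}).
$$

Both are partitions of $E_{\mathcal G}\cup E_{\mathcal H}$ into atomic and twin-pairing classes.

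## 4. The lattice of RCON models for paired data

We begin with the familiar translation of the order into linear algebra.

**Proposition 2** *For $\mathcal G,\mathcal H\in\mathcal M$, we have $\mathcal G\preceq\mathcal H$ if and only if $S(\mathcal G)\subseteq S(\mathcal H)$.*

**Proof** The classes of $\mathcal H$ are disjoint, so $\mathbf 1_C\in S(\mathcal H)$ if and only if $C$ is a union of them. Thus $S(\mathcal G)\subseteq S(\mathcal H)$ is equivalent to (S2) and (S3) together, and (S3) implies (S1). ∎

By Definition 1, specifying $\mathcal G\in\mathcal P$ amounts to choosing, independently for each orbit $O$, the classes that lie in $O$. Their indicator vectors span a subspace $S_O(\mathcal G)$ of $\mathbb R^O$, and

$$
S(\mathcal G)=\bigoplus_O S_O(\mathcal G)\ \subseteq\ \bigoplus_O\mathbb R^O=\mathbb R^X. \tag{1}
$$

Table 1 lists all the choices. For a two-element orbit, $D_O=\mathbb R\mathbf 1_O$ denotes the diagonal of the plane $\mathbb R^O$.

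**Table 1:** The subspace $S_O(\mathcal G)$, according to the classes of $\mathcal G$ inside $O$. A dash marks an impossible choice.

| Orbit $O$ | No class | One atomic class | One twin-pairing class | Two atomic classes |
|---|---|---|---|---|
| edge $(i,i')$ | $0$ | $\mathbb R^O$ | – | – |
| two twin vertices | – | – | $D_O$ | $\mathbb R^O$ |
| two twin edges | $0$ | either coordinate axis | $D_O$ | $\mathbb R^O$ |

The following lemma is the heart of the proof.

**Lemma 3** *If $\mathcal G,\mathcal H\in\mathcal P$, then their join and meet in $\langle\mathcal M,\preceq\rangle$ belong to $\mathcal P$ and satisfy*

$$
S(\mathcal G\vee\mathcal H)=S(\mathcal G)+S(\mathcal H),\qquad S(\mathcal G\wedge\mathcal H)=S(\mathcal G)\cap S(\mathcal H).
$$

*The same identities hold with $S_O$ in place of $S$, for every orbit $O$.*

**Proof** Two subspaces in the same row of Table 1 are either nested or are distinct lines in the last row, with sum $\mathbb R^O$ and intersection $0$. Hence each row is closed under sum and intersection. We can therefore define $\mathcal U,\mathcal W\in\mathcal P$, orbit by orbit, through

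$$
S_O(\mathcal U)=S_O(\mathcal G)+S_O(\mathcal H),\qquad S_O(\mathcal W)=S_O(\mathcal G)\cap S_O(\mathcal H).
$$

By (1), $S(\mathcal U)$ is the smallest subspace containing both $S(\mathcal G)$ and $S(\mathcal H)$, and $S(\mathcal W)$ is the largest subspace contained in both. By Proposition 2, $\mathcal U$ is the least upper bound of $\mathcal G$ and $\mathcal H$ in the whole of $\mathcal M$, and $\mathcal W$ is their greatest lower bound. ∎

The main theorem is Lemma 3 expressed in terms of colour classes.

**Theorem 4 (Roverato and Nguyen, 2022, Theorem 4)** *Let $\mathcal G,\mathcal H\in\mathcal P$. Then $\mathcal G\vee\mathcal H\in\mathcal P$, and*

- (J1) $E_{\mathcal G\vee\mathcal H}=E_{\mathcal G}\cup E_{\mathcal H}$;
- (J2) $\mathcal V^{(a)}_{\mathcal G\vee\mathcal H}=\mathcal V^{(a)}_{\mathcal G}\cup\mathcal V^{(a)}_{\mathcal H}$;
- (J3) $\mathcal E^{(a)}_{\mathcal G\vee\mathcal H}=\tilde{\mathcal E}^{(a)}_{\mathcal G}\cup\tilde{\mathcal E}^{(a)}_{\mathcal H}$;
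- (J4) $\mathcal V^{(t)}_{\mathcal G\vee\mathcal H}=\mathcal V^{(t)}_{\mathcal G}\cap\mathcal V^{(t)}_{\mathcal H}$ *and* $\mathcal E^{(t)}_{\mathcal G\vee\mathcal H}=\tilde{\mathcal E}^{(t)}_{\mathcal G}\cap\tilde{\mathcal E}^{(t)}_{\mathcal H}$.

*Let $I=E_{\mathcal G}\cap E_{\mathcal H}$, and let $E^*$ be the union of the classes in $\mathcal E^{(a)}(I)\setminus(\mathcal E^{(a)}_{\mathcal G}\cap\mathcal E^{(a)}_{\mathcal H})$. Then $\mathcal G\wedge\mathcal H\in\mathcal P$, and*

- (M1) $E_{\mathcal G\wedge\mathcal H}=I\setminus E^*$;
- (M2) $\mathcal V^{(a)}_{\mathcal G\wedge\mathcal H}=\mathcal V^{(a)}_{\mathcal G}\cap\mathcal V^{(a)}_{\mathcal H}$;
- (M3) $\mathcal E^{(a)}_{\mathcal G\wedge\mathcal H}=\mathcal E^{(a)}_{\mathcal G}\cap\mathcal E^{(a)}_{\mathcal H}$;
- (M4) $\mathcal V^{(t)}_{\mathcal G\wedge\mathcal H}=\mathcal V^{(t)}_{\mathcal G}\cup\mathcal V^{(t)}_{\mathcal H}$ *and* $\mathcal E^{(t)}_{\mathcal G\wedge\mathcal H}=\mathcal E^{(t)}_{\mathcal G}(I)\cup\mathcal E^{(t)}_{\mathcal H}(I)$.

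**Proof** Lemma 3 gives membership in $\mathcal P$, and we apply it throughout. An edge is present in a graph if and only if some vector of its space $S$ is nonzero at that edge. This gives (J1). A singleton $\{x\}$ is a class if and only if $\mathbf 1_{\{x\}}\in S$. This gives (M2) and (M3).

Let $O$ be a two-element orbit. By Table 1, $O$ is a class exactly when $S_O=D_O$, and both its elements are present exactly when $S_O\supseteq D_O$. An intersection of two subspaces of the plane equals $D_O$ if and only if both contain $D_O$ and at least one equals it. This is (M4).

A sum of two subspaces equals $D_O$ if and only if the pair is $(D_O,D_O)$, $(D_O,0)$ or $(0,D_O)$. For vertices only the first pair can occur. For edges, $O\in\tilde{\mathcal E}^{(t)}_{\mathcal G}$ means that $S_O(\mathcal G)=D_O$, or that $S_O(\mathcal G)=0$ and $S_O(\mathcal H)\supseteq D_O$. This condition and its counterpart for $\mathcal H$ hold together for exactly the same three pairs. This is (J4).

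In a partition into atomic and twin-pairing classes, an element is atomic if and only if its orbit is not a twin-pairing class. So (J2) and (J3) follow from (J4) by taking complements, in $V$ and in $E_{\mathcal G}\cup E_{\mathcal H}$ respectively.

Finally, $E_{\mathcal G\wedge\mathcal H}\subseteq I$ by (S1). Let $e\in I$ have orbit $O$. If $O\in\mathcal E^{(t)}(I)$, then $e\notin E^*$, and $e$ is an edge of the meet because $\mathbf 1_O\in S(\mathcal G)\cap S(\mathcal H)$. Otherwise $O\cap I=\{e\}$, so $e$ can occur in the meet only as an atomic class. By (M3), it does so if and only if $e\notin E^*$. This is (M1). ∎

**Example 3 (Frets' Heads continued)** *Let $e=(1,2)$. Suppose that the only edge class of $\mathcal G$ is $\{e\}$, and that the only edge class of $\mathcal H$ is $\{e,e'\}$. On this orbit the two graphs give an axis and the diagonal. Their sum is the plane, so $e$ and $e'$ are both atomic in the join. Their intersection is $0$, so $e$ is missing from the meet although it belongs to both graphs. This is the situation that $E^*$ accounts for.*

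Table 1 also describes the lattice as a whole. The next result contains Theorem 5 of Roverato and Nguyen (2022), and makes explicit the condition $q\ge2$ that its non-distributivity claim requires.

**Theorem 5** *The set $\mathcal P$ is a sublattice of $\langle\mathcal M,\preceq\rangle$, it is a complete lattice, and*

$$
\langle\mathcal P,\preceq\rangle\ \cong\ \mathbf 2^{\,2q}\times\mathbf M_3^{\,q(q-1)}.
$$

*Its unit is the complete graph with all classes atomic. Its zero is the graph with no edges and all vertex classes twin-pairing. It is modular, and it is non-distributive if and only if $q\ge2$.*

**Proof** By Lemma 3, $\mathcal P$ is a sublattice, and it is complete because it is finite and nonempty. The same lemma shows that the bijection $\mathcal G\mapsto(S_O(\mathcal G))_O$ is a lattice isomorphism onto the product, over the orbits, of the corresponding rows of Table 1. The first two rows are two-element chains and the last is a diamond. Taking the largest, or the smallest, subspace for each orbit gives the unit, or the zero.

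A product of lattices is modular, or distributive, if and only if each factor is. The chain $\mathbf 2$ is distributive. The diamond is modular, being a lattice of subspaces. It is not distributive, since the two axes $A$ and $B$ satisfy $D_O\cap(A+B)=D_O$ while $(D_O\cap A)+(D_O\cap B)=0$. A diamond factor occurs if and only if $q\ge2$. ∎

## 5. Application to the exploration of the search space

The size of $\mathcal P$ and the neighbours of a model were studied by Roverato and Nguyen (2024). Both can be read from Theorem 5. There are $4^q\,5^{q(q-1)}$ models. In a product of lattices, a neighbouring submodel is obtained by moving one step down in a single factor. By Table 1, this means either deleting one edge colour class or merging two atomic twins into one class.

The number $d(\mathcal G)$ of colour classes is the dimension of $S(\mathcal G)$. Hence Lemma 3 also gives

$$
d(\mathcal G\vee\mathcal H)+d(\mathcal G\wedge\mathcal H)=d(\mathcal G)+d(\mathcal H),\qquad \mathcal G,\mathcal H\in\mathcal P .
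$$

**Example 4 (Frets' Heads continued)** *The lattice is $\mathbf 2^4\times\mathbf M_3^2$ and has $400$ elements. The unit has $4+2\cdot3=10$ neighbouring submodels, in agreement with Example 5 of Roverato and Nguyen (2022).*

## 6. Conclusions

For paired data, the join and the meet of RCON models are the sum and the intersection of their linear spaces. The sublattice property and all the rules of Roverato and Nguyen (2022) follow from this fact.

The restriction to $\mathcal P$ is needed. Take two graphs without edges, one with vertex classes $\{1,2\},\{1',2'\}$ and the other with vertex classes $\{1,1'\},\{2,2'\}$. Their spaces have a three-dimensional sum, whereas their join has four atomic classes. The argument does apply to any family of coloured graphs obtained by independent choices on the blocks of a fixed partition of $X$, provided the subspaces allowed on each block are closed under sum and intersection. It would be of interest to find other statistically meaningful families of this kind.

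## References

B. A. Davey and H. A. Priestley. *Introduction to Lattices and Order*. Cambridge University Press, second edition, 2002.

H. Gehrmann. Lattices of graphical Gaussian models with symmetries. *Symmetry*, 3(3):653–679, 2011.

S. Højsgaard and S. L. Lauritzen. Graphical Gaussian models with edge and vertex symmetries. *Journal of the Royal Statistical Society: Series B*, 70(5):1005–1027, 2008.

S. L. Lauritzen. *Graphical Models*. Clarendon Press, 1996.

D. N. Nguyen. *Model selection for colored graphical models for paired data*. PhD thesis, University of Padova, 2022.

D. N. Nguyen and A. Roverato. Lattice of Gaussian graphical models for paired data with common undirected structure. Conference paper, CLADAG, 2023.

S. Ranciati, A. Roverato, and A. Luati. Fused graphical lasso for brain networks with symmetries. *Journal of the Royal Statistical Society: Series C*, 70(5):1299–1322, 2021.

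A. Roverato and D. N. Nguyen. Model inclusion lattice of coloured Gaussian graphical models for paired data. In *Proceedings of the 11th International Conference on Probabilistic Graphical Models*, PMLR 186:133–144, 2022.

A. Roverato and D. N. Nguyen. Exploration of the search space of Gaussian graphical models for paired data. *Journal of Machine Learning Research*, 25(92):1–41, 2024.

J. Whittaker. *Graphical Models in Applied Multivariate Statistics*. John Wiley & Sons, Chichester, 1990.
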